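\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ical}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Infinite Distribution-Free Separation Between\\ Learned Features and Kernel Methods}
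\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work shows that trained networks can learn, under every input distribution, classes that have no exact linear representation of polynomial dimension. Such lower bounds do not rule out kernel methods, whose feature space is infinite-dimensional and whose predictions need only be approximately correct. We prove a separation from all kernel methods, for classification error, and the gap is infinite.

A two-layer network, trained with dropout, one natural-gradient step and SGD, learns intersections of two halfspaces in $\R^5$ under every distribution in $\mathrm{poly}(1/\varepsilon)$ real-arithmetic operations. Every kernel method has worst-case error at least $1/4$ on this class, whatever its Borel kernel, its rule for choosing coefficients and its sample size. For decision lists of halfspaces the lower bound approaches $1/2$. These bounds are the case $s=1$ of a theorem about arbitrary features that each depend on $s$ training examples. To learn two halfspaces in $\R^d$ with a linear output layer, $s=\Theta(d)$ is necessary and sufficient.
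\end{abstract}

\section{Introduction}\label{sec:intro}

Is there a classification problem that a trained network solves under every input distribution, and that no kernel method solves? \citet{FKS} asked for a comparison of this kind in terms of \emph{dimension complexity}, the least dimension of a fixed feature map over which every target is exactly a linear classifier. Superpolynomial gaps are now known for statistical query algorithms \citep{Patel}, for a two-layer network trained in two stages \citep{Barzilai}, and for ordinary SGD on deep networks \citep{CLW}.

A kernel method is not limited by dimension complexity. Given examples $x_1,\ldots,x_n$, it predicts with the sign of
\begin{equation}\label{eq:kernel}
 w_0+\sum_{a=1}^n w_a K(x_a,x).
\end{equation}
It may err on part of the domain. Moreover, its features $K(x_a,\cdot)$ move with the sample, and in the distribution-free setting the location of the sample can reveal the target. The usual remedy is to fix one input distribution and bound the dimension needed for approximation under it \citep{KMS}. This works well for the squared loss. For classification error, \citet{KMS} point out that strong bounds of this kind would settle a long-standing problem in circuit complexity. They also show that this dimension is finite for every class of finite VC dimension, so the approach can never show that kernels fail to learn such a class.

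The construction of \citet{Barzilai} suggests a different way to compare the two models. Its noise makes each useful neuron respond to a small subset of the batch, and the gradient step turns that subset into a feature. Thus a fixed feature depends on no example, a kernel feature on one, and these neurons on several. This leads to the question:
\begin{center}
\emph{How many training examples must a single feature combine,\\ if the numbers of features and of examples may be arbitrarily large?}
\end{center}

\paragraph{Our contribution.}
For one halfspace in $\R^d$ the answer is zero. We show that for the intersection of two halfspaces it lies between $(d-2)/2$ and $d+1$. Below the lower threshold, no choice of features improves on the worst-case error of quadratic polynomials. A gradient-trained network attains the upper threshold. For kernels, our theorems give the following.

\begin{corollary}\label{cor:separation}
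Consider learners whose output is the sign of \eqref{eq:kernel}, where $K$ is any Borel function, possibly drawn at random independently of the data, $n$ is any finite sample size, and the coefficients are chosen by any rule.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:training} learns intersections of two halfspaces in $\R^5$ distribution-free to expected error $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ operations. Every such kernel learner has worst-case expected error at least $1/4$.
\item For each $\varepsilon\in(0,1/4)$ there is a class that Algorithm~\ref{alg:training} learns distribution-free to expected error $\varepsilon$ in a number of operations depending only on $\varepsilon$, and on which every such kernel learner has worst-case expected error at least $1/2-\varepsilon$.
\end{enumerate}
\end{corollary}

There is no conflict with the universal consistency of kernels such as the Gaussian, since there the sample size depends on the distribution. The infinite gap does use real inputs and exact arithmetic. It could not occur on the Boolean cube of \citet{FKS}, where $2^d$ fixed features represent everything. Our algorithm is also not plain SGD.

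The models are defined in Section~\ref{sec:setting} and the theorems appear in Section~\ref{sec:main}. We outline the lower bound in Section~\ref{sec:overview} and prove it in Section~\ref{sec:proof}. Two auxiliary proofs and the analysis of the network are in the appendix.

\subsection{Related work}\label{sec:related}

\paragraph{Networks versus kernels.}
Many separations from kernels or random features concern a particular distribution and a convex loss \citep[e.g.,][]{YS,DM}. \citet{AL} give a distribution-free separation for the squared loss. The distribution-free results for classification cited above bound the dimension of exact representations. The gaps in all these works are finite. We know of no earlier proof that a class learned by a fixed-size network cannot be learned, in classification error, by any kernel at any sample size.

\paragraph{Intersections of halfspaces.}
\citet{MP} showed that no polynomial threshold function of fixed degree represents the intersection of two halfspaces. Lemma~\ref{lem:signs} is an average-case form of that fact. For arbitrary fixed features on finite domains, the effect of intersection has been studied through sign-rank \citep{BMT,HHPTZ,BJ}. That question is different from ours: there the features are tailored to a finite domain and ignore the sample, while ours are defined on all of $\R^d$ and depend on the sample.

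\paragraph{Techniques.}
Features attached to examples appear in learning with similarity functions \citep{BB} and in sample compression \citep{LW}. Our upper bound adapts the subset-selection idea of \citet{Barzilai}, with dropout \citep{Dropout} in place of noise and a block-diagonal natural gradient \citep{Amari,LeRoux} in place of the sign step. In the lower bound, Lemma~\ref{lem:lines} uses the rescaling of \citet{Barthe} and \citet{Forster} in the way it is used for Sylvester--Gallai theorems \citep{BDWY,DH}. Lemma~\ref{lem:blowup} uses an Auerbach basis and the classical differencing argument from the Darmois--Skitovich theorem.

\section{Setting}\label{sec:setting}

\paragraph{General notation.}
We write $[n]=\{1,\ldots,n\}$, $x_I=(x_a)_{a\in I}$ and $\bar x=(1,x)$. The pseudoinverse of a matrix $X$ is $X^+$. ``Almost every'' (a.e.) and ``positive measure'' refer to Lebesgue measure, and $|E|$ denotes the measure of a set $E\subseteq\R$.

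\paragraph{Distribution-free learning.}
For a target $h:\R^d\to\{\pm1\}$, a distribution $\Dcal$ and a score $F:\R^d\to\R$, let $\err_{\Dcal,h}(F):=\Prob_{x\sim\Dcal}[h(x)F(x)\le0]$. A learner receives independent examples $(x_a,y_a)$ with $x_a\sim\Dcal$ and $y_a=h(x_a)$. Its \emph{worst-case expected error} on a class is the supremum, over $\Dcal$ and over $h$ in the class, of its expected error.

\paragraph{The hypothesis classes.}
Halfspaces may be open or closed. Let $\Ical_d$ be the class of intersections of two halfspaces in $\R^d$. Let $\Hcal_{m,d}$ be the class of \emph{decision lists of $m$ halfspaces}. Such a list consists of halfspaces $H_1,\ldots,H_m$ and labels $o_1,\ldots,o_{m+1}\in\{\pm1\}$. It outputs $o_j$ for the first $j$ with $x\in H_j$, and $o_{m+1}$ if there is none. Note that $\Ical_d\subseteq\Hcal_{2,d}$.

\paragraph{Features of bounded order.}
The next definition describes the learners to which our lower bound applies.

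\begin{definition}[Feature scheme]\label{def:scheme}
A \emph{feature scheme of order $s$} consists of integers $n,p$, a random seed $\omega\in[0,1]$ independent of the data, and for every $I\subseteq[n]$ with $|I|\le s$ a Borel map
\[
 \varphi_I\bigl(\omega,(x_a,y_a)_{a\in I},x\bigr)\in\R^p.
\]
Given the seed and $n$ examples, let $V$ be the linear span of all coordinates of all these maps, as functions of $x$. The \emph{error of the scheme} on a class is
\[
 \sup_{\Dcal,\,h}\ \E\Bigl[\,\inf_{F\in V}\err_{\Dcal,h}(F)\Bigr].
\]
\end{definition}

The infimum lets an oracle that knows $\Dcal$ and $h$ choose the output layer. No bound is placed on norms, and no continuity is assumed. Adding the constant feature accounts for learners that break ties in favor of a fixed label. Order $0$ covers fixed and random features. Order $1$ covers \eqref{eq:kernel}, including the selection or combination of finitely many kernels. Order $s$ covers weighted ensembles of arbitrary models, each trained on at most $s$ examples.

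\paragraph{The network and its training.}
We use a two-layer network with $J$ hidden neurons,
\[
 F(x;a,w):=a_0+\sum_{j=1}^J a_j\tanh\ip{w_j}{\bar x},
\]
and the logistic loss $\log(1+e^{-yF})$. The hyperparameters are listed in Table~\ref{tab:params} and depend only on $m$, $d$ and $\varepsilon$. An \emph{operation} is a real arithmetic operation, a comparison, an evaluation of $\exp$ or a Bernoulli draw.

\begin{algorithm}[Two-stage training]\label{alg:training}
Start from $w_j=0$ and $a_j=1$ for $j\in[J]$, and $a_0=0$.
\begin{description}[leftmargin=1.5em]
\item[Stage 1: one natural-gradient step with dropout.] Draw $B$ examples. Keep neuron $j$ on example $u$ independently with probability $1/B$. Let $g_j$ be the gradient of the resulting batch loss with respect to $w_j$, and let $G_j$ be the corresponding diagonal block of the Fisher matrix. Set $w_j\leftarrow w_j-m\,G_j^+g_j$ for all $j$.
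\item[Stage 2: SGD on the output layer.] Freeze $w$ and switch off dropout. Run $T$ steps of SGD on $a$ with fresh examples and step size $\eta$. Return the network with the averaged iterate.
\end{description}
\end{algorithm}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $s\ge0$ and $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $d\ge2s+3$, every feature scheme of order $s$ has error at least $1/4$ on $\Ical_d$.
\item If $d\ge2s+m+1$, every feature scheme of order $s$ has error at least $1/2-1/m$ on $\Hcal_{m,d}$.
\end{enumerate}
\end{theorem}

The constant $1/4$ is exact. Suppose the affine functions $f_1,f_2$ define the two halfspaces. At any point where neither vanishes, three of the four scores $-1$, $f_1$, $f_2$, $f_1f_2$ have the correct sign. Shifting $f_1,f_2$ by arbitrarily small constants handles the boundary. Hence quadratic features, a scheme of order $0$, have error at most $1/4$.

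\begin{theorem}\label{thm:learning}
For all $m,d\ge1$ and $\varepsilon\in(0,1/4)$, Algorithm~\ref{alg:training} has worst-case expected error at most $\varepsilon$ on $\Hcal_{m,d}$ and uses $(2^md/\varepsilon)^{O(d)}$ operations. Moreover, for every $n$ there is a feature scheme of order $d+1$ with $n$ examples whose error on $\Hcal_{m,d}$ is at most $m(d+1)/(n+1)$.
\end{theorem}

Theorem~\ref{thm:learning} is proved in Appendix~\ref{app:learning}. Together, the two theorems show that the least order achieving arbitrarily small error on $\Ical_d$ lies between $(d-2)/2$ and $d+1$. In particular, for every $s$ some class is learnable at order $2s+4$ and not at order $s$.

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
The predictors \eqref{eq:kernel} lie in the span of a scheme of order $1$. For (i), apply Theorem~\ref{thm:main}(i) with $d=5$ and Theorem~\ref{thm:learning} with $m=2$. For (ii), take $\Hcal_{m,d}$ with $m=\lceil1/\varepsilon\rceil$ and $d=m+3$.
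\end{proof}

\section{Proof Overview}\label{sec:overview}

Write $x=(z,t)\in\R^k\times\R^m$ with $k=d-m$, and choose a random affine map $A:\R^k\to\R^m$. The hard distribution lies very close to the graph of $A$: its points are $(z,A(z)+\delta\tau)$ with $\delta$ tiny. The label is a Boolean function of the signs of the coordinates of $\tau$.

Any one feature is nearly constant as $\tau$ varies, because its $s$ examples are too few to locate the graph. A predictor can therefore respond to $\tau$ only through cancellation: it must be close to a linear relation among the features that holds on the graph. Such relations exist. For instance, $t_1-A_1(z)$ is a combination of linear features, and it produces the sign of $\tau_1$. The core of the proof shows that \emph{all} cancellation is of this polynomial kind, even for discontinuous features attached to different examples. Every predictor then behaves like a polynomial in $\tau$, and polynomials have large error.

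\begin{itemize}
\item Section~\ref{sec:free} rewrites any scheme, piecewise and with polynomial coefficients, in terms of \emph{free} features. These satisfy no relation when their examples are in general position.
\item Section~\ref{sec:lines} shows that free features satisfy no relation even when their examples are confined to $s$ lines.
\item Section~\ref{sec:restriction} shows that restricting to a random graph through those lines creates no relation. The lines can hold arbitrarily many examples, yet they impose only $2s$ conditions on each coordinate of $A$.
\item Section~\ref{sec:complete} deduces that free features cannot cancel on the graph of $A$, and completes the proof.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $k:=d-m\ge2s+1$, with $m=2$ in part (i). Until the end of the proof, the seed is fixed. We remove the dependence on labels by listing the features for all $2^{|I|}$ label patterns, which only enlarges $V$. A \emph{block on $I$} is a Borel map $\varphi_I(x_I,x)$ with finitely many real coordinates. A \emph{family} has one block on each $I\subseteq[n]$ with $|I|\le s$.

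\begin{definition}[Independence]
Borel functions $f_1,\ldots,f_N$ on a Euclidean space are \emph{independent over polynomials} if $\sum_jP_jf_j\ne0$ almost everywhere whenever the polynomials $P_j$ are not all zero. They are \emph{independent over constants} if this holds for constant $P_j$. A \emph{relation} is a nontrivial combination that vanishes on a set of positive measure.
\end{definition}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:det} If $N$ functions are independent over constants, their matrix of values at a.e.\ $N$-tuple of points is nonsingular. This follows by induction, expanding the determinant along the last point.
\item\label{f:shift} If $X$ has an absolutely continuous law, $H$ is independent of $X$ and $f$ is Borel, then $f(X+\delta H)\to f(X)$ in probability as $\delta\to0$. This is continuity of translation in measure.
\item\label{f:select} The projection of a Borel set is universally measurable and admits a universally measurable selector \citep[Theorems~18.1 and~21.10]{Kechris}. So if a relation exists for a positive-measure set of parameters, then on a positive-measure subset we may choose it with bounded degree and with coefficients that are Borel in the parameters. The same fact justifies our uses of Fubini's theorem and the expectation in Definition~\ref{def:scheme}.
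\end{enumerate}

\subsection{Reducing to free features}\label{sec:free}

An \emph{$N$-grid} on $I$ consists of a list of $N$ points of $\R^d$ for each $a\in I$. Choosing one point from each list gives $N^{|I|}$ tuples $x_I$; for $I=\emptyset$ there is one empty tuple. The \emph{grid functions} of a block $\psi$ are all coordinates of $\psi(x_I,\cdot)$ for all these tuples.

\begin{definition}[Free block]
A block is \emph{free} if, for every $N$ and a.e.\ $N$-grid, its grid functions are independent over polynomials. A family is free if all its blocks are.
\end{definition}

A \emph{cell} is a set of configurations $(x_1,\ldots,x_n,x)$ defined by finitely many conditions $(x_I,x)\in E$, with $E$ Borel and $|I|\le s$.

\begin{lemma}[Decomposition]\label{lem:decomposition}
For every family $\varphi$, the configurations can be partitioned into countably many cells, each with a free family $\psi$ and an integer $D$, such that the following holds. For every sample, every $F\in V$ and every cell, there are polynomial vectors $P_I$ of degree at most $D$ with
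\begin{equation}\label{eq:decomposition}
 \sign F(x)=\sign\sum_I\ip{P_I(x)}{\psi_I(x_I,x)}
\end{equation}
whenever $(x_1,\ldots,x_n,x)$ lies in that cell.
\end{lemma}

\begin{proof}
Call a block $\varphi$ on $I$ \emph{reducible} on a Borel set $E$ of pairs $(x_I,x)$ if one of its coordinates $\varphi^{j}$ satisfies, on $E$, an identity
\begin{equation}\label{eq:reducible}
 Q\varphi^j=\sum_{j'\ne j}R_{j'}\varphi^{j'}+\sum_lR'_lu_l,\qquad Q\ne0\text{ on }E.
\end{equation}
Here the sums are finite, each $u_l$ is a Borel function of $(x_{I'},x)$ for some $I'\subsetneq I$, and $Q,R_{j'},R'_l$ are polynomials in $x$ of bounded degree whose coefficients are Borel in $x_I$.

Take a maximal collection of disjoint positive-measure sets $E_1,E_2,\ldots$ on each of which $\varphi$ is reducible. It is countable. Let $E_0$ be the complement of its union. Define $\psi:=\varphi$ on $E_0$, and outside $E_0$ set
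\[
 \psi^j(x_I,x):=\exp\Bigl(\bigl(j+\textstyle\sum_{a\in I}\ip{e}{x_a}\bigr)\ip{e}{x}\Bigr),
\]
where $e$ is a fixed unit vector.

We claim that $\psi$ is free. If not, choose by \ref{f:select} a relation for each grid in a set of positive measure. Pass to a positive-measure set of pairs (grid, $x$) on which the relation holds and on which two things are constant: the set of coefficients that are nonzero polynomials, and the set of tuples with $(x_I,x)\in E_0$. Some tuple with a nonzero coefficient must have $(x_I,x)\in E_0$. Indeed, the exponentials have distinct frequencies for a.e.\ grid, so a nontrivial polynomial combination of them is a nonzero analytic function.

By Fubini, we can freeze all grid points outside that tuple and keep a positive-measure set of pairs $(x_I,x)$. Every other tuple now contains a frozen point, so its grid functions depend only on $x$ and a proper part of $x_I$. After we discard the zeros of the nonzero coefficient, the relation has the form \eqref{eq:reducible} on a positive-measure subset of $E_0$. This contradicts maximality and proves the claim.

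We now process the blocks in decreasing order of $|I|$, maintaining a representation of the form \eqref{eq:decomposition}. For the current block, split according to the sets $E_0,E_1,\ldots$. On $E_0$, replace the block by $\psi$ and declare it finished. On $E_i$ with $i\ge1$, multiply the current expression by $Q^2$ and substitute \eqref{eq:reducible}. This preserves its sign, removes one coordinate of the block, and adds finitely many coordinates to blocks on smaller sets, which are not yet finished. A block with no coordinates counts as finished.

Let $p_q$ be the number of unfinished coordinates in blocks with $|I|=q$. In every branch, $(p_s,\ldots,p_0)$ decreases lexicographically. So every branch terminates, and there are countably many final cells.
\end{proof}

\subsection{Free features stay independent when the examples lie on lines}\label{sec:lines}

A \emph{line grid} is a grid whose list for $a\in I$ has the form $(u_a+\theta_{a,i}v_a)_{i\in[N]}$, with $u_a,v_a\in\R^d$ and $\theta_{a,i}\in\R$. ``Almost every line grid'' refers to these parameters. For $N\ge3$, line grids form a null set among all grids. What we use is that any \emph{two} points of a list are still in general position.

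\begin{lemma}[Line grids]\label{lem:lines}
If $\psi$ is a free block, then for every $N$ and a.e.\ line grid its grid functions are independent over polynomials.
\end{lemma}

\begin{proof}
We convert the lists from general to collinear one at a time, keeping the conclusion for all list lengths. Fix typical values of the other lists and a degree bound. Let $f(x',\cdot)\in\R^p$ collect the grid functions that have the point $x'$ in the current list, multiplied by all monomials up to that degree. We know that for every $M$ and a.e.\ $x'_1,\ldots,x'_M$, the $Mp$ coordinates of the $f(x'_i,\cdot)$ are independent over constants. We must prove the same for a.e.\ collinear $N$-tuple.

\paragraph{Making random pairs nearly orthogonal.}
Fix $M\ge2$ and a tuple $X$ of $Mp$ test points. Let $S(x')\subseteq\R^{Mp}$ be the span of the value vectors on $X$ of the coordinates of $f(x',\cdot)$. Let $\mu$ be the standard Gaussian law on $\R^d$. By \ref{f:det} and Fubini, for a.e.\ $X$ the spaces $S(x'_1),\ldots,S(x'_M)$ of independent samples from $\mu$ almost surely have dimension $p$ and sum to $\R^{Mp}$.

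Let $O(x')$ be a matrix whose columns are an orthonormal basis of $S(x')$. Choose $\kappa>0$ so that $|\det[O(x'_1),\ldots,O(x'_M)]|\ge\kappa$ with probability at least $1-1/M$. Let $\mu'$ be the common marginal of the $x'_i$ conditioned on this event. It is within $1/M$ of $\mu$ in total variation. For $\det L=1$, put
\[
 \Gamma(L):=\E_{x'\sim\mu'}\log\det\bigl(O(x')^\top L^\top L\,O(x')\bigr).
\]
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence $\Gamma\ge(2\log\kappa)/M$.

Choose $L$ with $\Gamma(L)$ within $(1-\log2)/M$ of the infimum, and let $\Pi(x')$ be the orthogonal projection onto $LS(x')$. Given a unit vector $e$, compose $L$ with the map that shrinks direction $e$ by $2^{-1/2}$, and rescale to determinant one. The determinant inside $\Gamma$ is multiplied by $2^{1/M}(1-\norm{\Pi(x')e}^2/2)$. Near-minimality therefore gives $\E_{\mu'}\norm{\Pi(x')e}^2\le2/M$. So $\E_{\mu'}\Pi$ has operator norm at most $2/M$ and trace $p$. Returning from $\mu'$ to $\mu$, we get
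\begin{equation}\label{eq:orthogonal}
 \E_{x',x''\sim\mu}\tr\bigl(\Pi(x')\Pi(x'')\bigr)\le4p/M.
\end{equation}

Now draw a collinear $N$-tuple with Gaussian parameters. Each of its pairs has a fixed law that is absolutely continuous with respect to $\mu\otimes\mu$. By \eqref{eq:orthogonal} and Markov's inequality, all pairs have $\tr(\Pi\Pi')<N^{-2}$ except with probability $\varepsilon_M$, where $\varepsilon_M\to0$ does not depend on $X$. In that event, unit vectors from two different spaces have inner product less than $1/N$ in absolute value, so the sum of the $N$ spaces is direct. Hence, for a.e.\ $X$, the probability that some nontrivial constant combination vanishes on $X$ is at most $\varepsilon_M$.

\paragraph{Excluding a relation.}
Suppose that with positive probability the collinear tuple has a relation with constant coefficients. Select one by \ref{f:select} and let $Z$ be its zero set, with $Z=\emptyset$ where none is selected. For an independent Gaussian $x$, we have $\alpha:=\Prob[x\in Z]>0$. Take $X=(x+\rho\zeta_i)_{i\le Mp}$ with independent Gaussian $\zeta_i$. By \ref{f:shift}, $\Prob[X\subseteq Z]\to\alpha$ as $\rho\to0$. So $\alpha\le\varepsilon_M$ for every $M$, a contradiction.
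\end{proof}

\subsection{Independence survives restriction to a graph}\label{sec:restriction}

The next lemma says that measurable functions tied together by linear relations become polynomials under magnification.

\begin{lemma}[Magnification]\label{lem:blowup}
Let $r\ge2$, let $\lambda_1,\ldots,\lambda_r$ be pairwise linearly independent linear forms on $\R^2$, and let $u_1,\ldots,u_r:\R\to\R^M$ be Borel. Assume that no $\beta\ne0$ makes each of the $r$ functions $\ip{\beta}{u_i}$ vanish on some set of positive measure. Put
\[
 U(c):=\bigl\{(\ip{\beta}{u_i(\lambda_ic)})_{i\le r}:\beta\in\R^M\bigr\}\subseteq\R^r .
\]
The following holds for a.e.\ $c\in\R^2$ at which each vector $u_i(\lambda_ic)$ lies in the span of the other $r-1$. There are $M$ linearly independent tuples $(P_1,\ldots,P_r)$ of univariate polynomials with
\begin{equation}\label{eq:solution}
 (P_i(\lambda_ih))_{i\le r}\in U(c)\qquad\text{for all }h\in\R^2.
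\end{equation}
\end{lemma}

We prove this in Appendix~\ref{app:blowup}. Counting the solutions of \eqref{eq:solution} turns it into an exact statement about the original functions.

\begin{lemma}[Restriction]\label{lem:restriction}
Let $k,m\ge1$ and let $f_1,\ldots,f_N$ be independent over polynomials on $\R^k\times\R^m$. Let $A_0:\R^k\to\R^m$ be affine, and let $\ell_1,\ell_2$ be linearly independent affine functions on $\R^k$ with $\ell_1$ nonconstant. For $c=(c_1,c_2)\in\R^m\times\R^m$ put $A_c:=A_0+c_1\ell_1+c_2\ell_2$. Then for a.e.\ $c$, the functions $z\mapsto f_j(z,A_c(z))$ are independent over polynomials on $\R^k$.
\end{lemma}

\begin{proof}
We can restrict the $m$ coordinates one at a time, treating those not yet restricted as part of $z$. So assume $m=1$.

Take a counterexample with $N$ minimal. For a.e.\ $c$, the restrictions of $f_1,\ldots,f_{N-1}$ are independent over polynomials. For $c$ in a set $C$ of positive measure, they are independent and we can select a relation among all $N$ restrictions, of degree at most some $D_0$. Its coefficient $Q_c$ of $f_N$ is a nonzero polynomial. Let $Z_c$ be the positive-measure set where the relation holds and $Q_c\ne0$.

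Let $W$ be the space of functions $\sum_jR_jf_j$ with $R_j\in\R[z,t]$ of degree at most $D$. Choose $D$ so large that
\begin{equation}\label{eq:count}
 M:=\dim W=N\binom{D+k+1}{k+1}>(N-1)\binom{D+D_0+k+1}{k+1}.
\end{equation}
For $g\in\R[z]^{N-1}$ write
\[
 [g](z):=\frac1{Q_c(z)}\sum_{j<N}g_j(z)f_j(z,A_c(z)).
\]
If $g\ne0$, then $[g]\ne0$ almost everywhere. By the relation, on the graph of $A_c$ over $Z_c$ every member of $W$ equals $[g]$ for some $g$ with $\deg g\le D+D_0$.

Choose $r$ larger than both $M$ and $(N-1)\binom{D+D_0+1+k}{k}$. By \ref{f:det}, for $c\in C$ and a.e.\ $(z_1,\ldots,z_r)\in Z_c^r$,
\begin{equation}\label{eq:faithful}
 \deg g\le D+D_0+1\ \text{ and }\ [g]=0\text{ at }r-1\text{ of the points }z_i\quad\Longrightarrow\quad g=0.
\end{equation}

We apply Lemma~\ref{lem:blowup} with $\lambda_ic:=c_1\ell_1(z_i)+c_2\ell_2(z_i)$, and with $u_i(\tau)$ the vector of values of a basis of $W$ at $(z_i,A_0(z_i)+\tau)$. For a.e.\ choice of the $z_i$, the forms are pairwise independent and $\ell_1(z_i)\ne0$. Also, by \ref{f:det} the vectors $u_1(\tau_1),\ldots,u_M(\tau_M)$ form a basis for a.e.\ $\tau_1,\ldots,\tau_M$, which gives the assumption on $\beta$. Finally, by \eqref{eq:faithful}, a member of $W$ that vanishes at $r-1$ of the points $(z_i,A_c(z_i))$ vanishes at all of them. This is the spanning condition. By Fubini, we can fix $c\in C$ and $z_1,\ldots,z_r\in Z_c$ for which all these properties and the conclusion of Lemma~\ref{lem:blowup} hold.

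Let $(P_i)$ solve \eqref{eq:solution}, and let $w_j\in\R^r$ be its vector of coefficients of degree $j$. The coefficient of each monomial $h_1^ah_2^{j-a}$ in \eqref{eq:solution} lies in $U(c)$. So for $0\le a\le j$ there is $g^{(a)}$ of degree at most $D+D_0$ with
\[
 \ell_1(z_i)^a\,\ell_2(z_i)^{j-a}\,w_{j,i}=[g^{(a)}](z_i)\qquad\text{for all }i.
\]
By \eqref{eq:faithful}, $\ell_1g^{(a)}=\ell_2g^{(a+1)}$ as polynomial vectors, and hence $\ell_1^jg^{(0)}=\ell_2^jg^{(j)}$. Since $\ell_1$ is irreducible and does not divide $\ell_2$, it follows that $\ell_1^j$ divides $g^{(j)}$. Therefore $w_j$ is the vector of values of $[g]$ for some $g$ of degree at most $D+D_0-j$, and $w_j=0$ if $j>D+D_0$. The solutions of \eqref{eq:solution} thus form a space of dimension at most
\[
 (N-1)\sum_{j=0}^{D+D_0}\binom{D+D_0-j+k}{k}=(N-1)\binom{D+D_0+k+1}{k+1}.
\]
By \eqref{eq:count} this is less than $M$, contradicting Lemma~\ref{lem:blowup}.
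\end{proof}

\subsection{Completing the proof}\label{sec:complete}

We first rule out cancellation between different blocks. Note that the $n$ points in the next statement may well determine $A$.

\begin{proposition}[No cancellation]\label{prop:graph}
Let $\psi$ be a free family and $k\ge2s+1$. For a.e.\ affine $A:\R^k\to\R^m$ and a.e.\ $z_1,\ldots,z_n\in\R^k$, with $x_a:=(z_a,A(z_a))$, the coordinates of all the maps
\[
 z\mapsto\psi_I\bigl(x_I,(z,A(z))\bigr),\qquad |I|\le s,
\]
are jointly independent over polynomials on $\R^k$.
\end{proposition}

\begin{proof}
Fix $I$ and put $q:=|I|$. Consider a line grid on $I$ in $\R^k$, and lift it to the graph of $A$. We claim:
\begin{itemize}
\item[$(*)$] For a.e.\ such grid and a.e.\ $A$, the grid functions of $\psi_I$ for the lifted grid, restricted to the graph of $A$, are independent over polynomials.
\end{itemize}
The $q$ lines are determined by $2q\le k-1$ affinely independent points, at which the values of $A$ can be prescribed freely. So if the grid parameters and $A$ have an absolutely continuous joint law, so do the parameters of the lifted grid. By Lemma~\ref{lem:lines}, its grid functions are almost surely independent over polynomials on $\R^d$. The affine functions on $\R^k$ that vanish on all $q$ lines form a space of dimension $k+1-2q\ge2$. Choose independent $\ell_1,\ell_2$ in this space with $\ell_1$ nonconstant. Adding $c_1\ell_1+c_2\ell_2$ to $A$ does not change the lifted grid. Lemma~\ref{lem:restriction} and Fubini now give $(*)$.

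Suppose the proposition fails. On a positive-measure set of $(A,z_1,\ldots,z_n)$, select a relation with coefficient vectors $P_{I'}$ of bounded degree. We may assume that one fixed set $I$ is maximal under inclusion among those with $P_I\ne0$. If $I=\emptyset$, this contradicts $(*)$ directly, so let $q=|I|\ge1$.

Take $A,z_1,\ldots,z_n,z$ independent and Gaussian. Let $\Omega$ be the set of their values for which a relation is selected and vanishes at $z$. It has positive probability. For $a\in I$, replace $z_a$ by the list $(z_a+\rho\theta_{a,i}v_a)_{i\in[N]}$ with Gaussian $\theta_{a,i}$ and $v_a$. Keep $A$ and the other $z_a$ unchanged. By \ref{f:shift}, for each $N$ and small enough $\rho>0$, with positive probability all $N^q$ resulting configurations lie in $\Omega$. So for a positive-measure set of maps $A$ and line grids, all $N^q$ relations hold on a common set $Z\subseteq\R^k$ of positive measure.

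Every other block that appears in these relations omits some element of $I$, so it takes at most $N^{q-1}$ values on the grid. Hence on $Z$, the $N^q$ functions $\ip{P_I}{\psi_I(x_I,\cdot)}$, one for each tuple, lie in a space of dimension at most $C_0N^{q-1}$, where $C_0$ does not depend on $N$. For $N>C_0$, some nontrivial constant combination of them vanishes on $Z$. Each $P_I$ is nonzero, so this is a relation among the grid functions of $\psi_I$, contradicting $(*)$.
\end{proof}

We next choose the offsets from the graph. Let $g:\{\pm1\}^m\to\{\pm1\}$, and let $\sigma$ be a random vector in $\{\pm1\}^m$ with
\begin{equation}\label{eq:gamma}
 \Bigl|\E\Bigl[g(\sigma)\prod_{j\in S}\sigma_j\Bigr]\Bigr|\le\gamma\qquad\text{for all }S\subseteq[m].
\end{equation}
For $\Lambda\ge1$, let $\pi_\Lambda$ be the law of $\tau=(\sigma_je^{-\Lambda\xi_j})_{j\le m}$, where $\xi$ is uniform on $[0,1]^m$ and independent of $\sigma$.

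\begin{lemma}[Polynomials have large error]\label{lem:signs}
Let $\beta_\Lambda(D)$ be the infimum of $\Prob_{\tau\sim\pi_\Lambda}[g(\sign\tau)P(\tau)<0]$ over nonzero polynomials $P$ of degree at most $D$. For every $D$, $\liminf_{\Lambda\to\infty}\beta_\Lambda(D)\ge(1-\gamma)/2$.
\end{lemma}

The proof is in Appendix~\ref{app:signs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), let $g$ be the AND of two bits and let $\sigma$ be uniform. Then \eqref{eq:gamma} holds with $\gamma=1/2$.

For (ii), let $g(\sigma)=(-1)^j$ for the first $j$ with $\sigma_j=1$, with either default value. Draw this index $j$ uniformly from $[m]$ and the later bits uniformly. For $S\ne\emptyset$, the indices $j<\max S$ contribute zero to \eqref{eq:gamma}, the index $j=\max S$ contributes $\pm1/m$, and the larger indices give an alternating sum of absolute value at most $1/m$. For $S=\emptyset$ only an alternating sum appears. So we may take $\gamma=2/m$.

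Let $A$ have independent Gaussian coefficients. The target $h_A(z,t):=g(\sign(t-A(z)))$, with zero coordinates read as positive, belongs to the class. Let $z,z_1,\ldots,z_n$ be standard Gaussian in $\R^k$ and let $\tau,\tau_1,\ldots,\tau_n\sim\pi_\Lambda$, all independent. Put
\[
 x^\delta:=(z,A(z)+\delta\tau),\qquad x_a^\delta:=(z_a,A(z_a)+\delta\tau_a).
\]
Given $A$ and $\delta>0$, these are a test point and $n$ examples from one distribution, and $h_A(x^\delta)=g(\sign\tau)$. Let $e(\Lambda,\delta)$ be the least error of a member of $V$, averaged over $A$ and the sample.

Apply Lemma~\ref{lem:decomposition}, and let $D^*$ be the degree bound of the cell containing $(x_1^0,\ldots,x_n^0,x^0)$. This random variable is finite and does not depend on $\Lambda$ or on the offsets. We show that
\begin{equation}\label{eq:limit}
 \liminf_{\delta\to0}e(\Lambda,\delta)\ge\E\,\beta_\Lambda(D^*).
\end{equation}

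Take any sequence $\delta\to0$. For $|I|\le s$, the pair $(x_I^0,x^0)$ has an absolutely continuous law, because $s+1\le k+1$. By \ref{f:shift} and a diagonal argument, along a subsequence the following hold almost surely. For each of the countably many free families, $\psi_I(x_I^\delta,x^\delta)\to\psi_I(x_I^0,x^0)$. The indicator of each condition defining a cell converges in the same way, so the configuration eventually lies in the same cell as its limit.

Fix values of $A$ and $(z_a,\tau_a)_{a\le n}$ for which this holds for almost all $(z,\tau)$, and for which Proposition~\ref{prop:graph} holds for every one of the free families. Almost all values qualify. Let $F_\delta\in V$ be any predictors, and pass to a subsequence along which their errors converge to the lower limit.

For each cell, take the polynomial vectors $P_{I,\delta}$ that represent $F_\delta$ in \eqref{eq:decomposition}. If they are all zero, then $F_\delta$ vanishes and errs throughout that cell. Otherwise, view $P_{I,\delta}(z,A(z)+\delta\tau)$ as polynomials in $(z,\tau)$, and divide them all by the norm of their joint coefficient vector. After a further diagonal argument, each cell either is eventually of the first kind, or has normalized polynomials converging to limits $P_I(z,\tau)$ that are not all zero. In the second case, the normalized sum in \eqref{eq:decomposition} converges almost surely to
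\[
 G(z,\tau):=\sum_I\ip{P_I(z,\tau)}{\psi_I\bigl(x_I^0,(z,A(z))\bigr)}.
\]
Apply Proposition~\ref{prop:graph} to the coefficient of a monomial in $\tau$ that occurs in some $P_I$. It shows that $G(z,\cdot)$ is a nonzero polynomial for a.e.\ $z$. Its degree is at most the bound of the cell. If the limit configuration lies in this cell and $g(\sign\tau)G(z,\tau)<0$, then $F_\delta$ eventually errs at $x^\delta$. By Fatou's lemma, the limiting error is at least $\E_z\beta_\Lambda(D^*)$. The $F_\delta$ were arbitrary, so a second application of Fatou's lemma, over $A$ and the sample, proves \eqref{eq:limit}.

By \eqref{eq:limit} and Lemma~\ref{lem:signs},
\[
 \liminf_{\Lambda\to\infty}\ \liminf_{\delta\to0}\ e(\Lambda,\delta)\ge\frac{1-\gamma}2
\]
for every seed. Fatou's lemma, along integer values of $\Lambda$ and $1/\delta$, preserves this bound when we average over the seed. A supremum over distributions and targets is at least the average over $A$. So the error of the scheme is at least $(1-\gamma)/2$, which is $1/4$ in (i) and $1/2-1/m$ in (ii).
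\end{proof}

\section{Discussion}\label{sec:discussion}

In the distribution-free setting, learning the features changes which classes can be learned at all. An infinite-dimensional feature space does not remove the difference, and neither does letting each feature adapt to a few examples. For two halfspaces in $\R^d$, some features must depend jointly on $\Omega(d)$ examples, as trained neurons can.

Three questions remain. The first is the exact threshold between $(d-2)/2$ and $d+1$. The second is a quantitative version. Our proof treats one Borel rule on all of $\R^d$ and gives no rate for $\delta$, so it says nothing about kernels designed for a given finite grid. The third is whether a first-order method can replace the natural-gradient step, which we use to reach arbitrarily small margins in one update.

\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system.

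\appendix

\section{Hyperparameters and Proof of Theorem~\ref{thm:learning}}\label{app:learning}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Hyperparameter & Role & Choice\\
\midrule
$B$ & Stage-1 batch size & $\lceil16Rm(d+1)/\varepsilon\rceil$\\
$J$ & Width & $\lceil4B^{d+1}\log(8m/\varepsilon)\rceil$\\
$T$ & Stage-2 steps & $\lceil64(R+\sqrt J)^2(J+1)/\varepsilon^2\rceil$\\
$\eta$ & Stage-2 step size & $(R+\sqrt J)/\sqrt{(J+1)T}$\\
\bottomrule
\end{tabular}
\caption{Hyperparameters of Algorithm~\ref{alg:training}, with $R:=2^{m+2}\log(8/\varepsilon)$.}\label{tab:params}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Fix a distribution and a decision list $h$ with halfspaces $H_i$ and labels $o_i$.

\paragraph{Each neuron fits the examples it keeps.}
For $I\subseteq[B]$, let $X_I$ have rows $\bar x_u$, $u\in I$. Suppose neuron $j$ keeps exactly the set $I$. The initial network output is zero, so
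\[
 g_j=-\frac{X_I^\top y_I}{2B},\qquad G_j=\frac{X_I^\top X_I}{4B},
\]
and the step gives $w_j=2mX_I^+y_I$. This is zero if $I$ is empty.

\paragraph{Small sets suffice.}
For $i\in[m]$, let $\mathcal R_i$ be the set of points outside $H_1\cup\dots\cup H_{i-1}$ that either lie in $H_i$ or have label $-o_i$. On $\mathcal R_i$ the label is $o_i$ exactly on $H_i$. So the batch points in $\mathcal R_i$ are strictly linearly separable.

Let $w_i^*$ be the least-norm vector with $y_u\ip{w_i^*}{\bar x_u}\ge1$ on these points. By the optimality conditions and Carath\'eodory's theorem for cones, $w_i^*$ is a nonnegative combination of linearly independent vectors $y_u\bar x_u$, $u\in I_i$, whose constraints are tight. Hence $|I_i|\le d+1$ and $w_i^*=X_{I_i}^+y_{I_i}$. Deleting an example outside $I_i$ leaves $w_i^*$ unchanged. Applying this to $B+1$ exchangeable examples gives, for a fresh $x$,
\[
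 \Prob\bigl[x\in\mathcal R_i,\ h(x)\ip{w_i^*}{\bar x}<1\bigr]\le\frac{d+1}{B+1}.
\]
Call $x$ \emph{good} if none of these $m$ events occurs.

\paragraph{A comparator.}
Put $\chi_i(x):=\frac12\bigl(1+o_i\tanh(2m\ip{w_i^*}{\bar x})\bigr)\in[0,1]$ and
\[
 F^*(x):=o_{m+1}+\sum_{i=1}^m2^{m+1-i}o_i\chi_i(x).
\]
Let $x$ be good, and suppose rule $i_0\le m+1$ decides its label. If $i_0\le m$, then $\chi_{i_0}(x)\ge1-e^{-4m}$. Every $i<i_0$ with $o_i\ne h(x)$ has $x\in\mathcal R_i$, and so $\chi_i(x)\le e^{-4m}$. The weight of rule $i_0$ exceeds the total weight of the later rules by one. Therefore
\[
 h(x)F^*(x)\ge1-2^{m+1}e^{-4m}\ge\tfrac12.
\]
This argument holds for any batch size. It proves the second claim of the theorem, for the scheme consisting of the constant and the features $\tanh(2m\ip{X_I^+y_I}{\bar x})$ with $|I|\le d+1$.

\paragraph{Training the output layer.}
Given the batch, a neuron keeps exactly $I_i$ with probability at least $B^{-(d+1)}/4$. By the choice of $J$, all $m$ sets $I_i$ occur, except with probability $\varepsilon/8$. When they do, $2\log(8/\varepsilon)F^*$ is realized by an output vector $a^*$ with $\ell_1$ norm at most $R$. Otherwise put $a^*=0$.

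In the first case, the logistic loss of $a^*$ is at most $\varepsilon/8$ on good points and at most $2R$ elsewhere. Its overall expected loss is thus at most
\[
 \frac\varepsilon8+2R\cdot\frac{m(d+1)}{B+1}+\frac\varepsilon8\log2\le\frac{3\varepsilon}8.
\]
For a convex loss with stochastic gradients of norm at most $G$, averaged SGD started at distance $\Delta$ from $a^*$ has expected excess loss at most $\Delta^2/(2\eta T)+\eta G^2/2$ \citep{Nemirovski}. Here $G^2=J+1$ and $\Delta\le R+\sqrt J$, so the excess is at most $\varepsilon/8$. The expected loss of the output is at most $\varepsilon/2$. Since the loss is at least $\log2$ wherever the network errs, its expected error is at most $\varepsilon/(2\log2)<\varepsilon$.

The algorithm uses $O(J(Bd^2+d^3+Td))=(2^md/\varepsilon)^{O(d)}$ operations.
\end{proof}

\section{Proofs Omitted From the Main Text}

\subsection{Proof of Lemma~\ref{lem:blowup}}\label{app:blowup}

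\begin{proof}
For a.e.\ $c$, each $\lambda_ic$ is a point of approximate continuity of $u_i$, and $c$ is a density point of $\{c':\dim U(c')=\dim U(c)\}$. Fix such a $c$ that satisfies the spanning condition. The spanning vectors of $U(c+\delta h)$ converge and its dimension stabilizes, so
\begin{equation}\label{eq:subspace}
 U(c+\delta h)\to U(c)\quad\text{in the Grassmannian, locally in measure in }h,\text{ as }\delta\to0.
\end{equation}

Choose $e_j\in\ker\lambda_j$ with $|\lambda_ie_j|\ge1$ for all $i\ne j$. For $a\in[-1,1]^r$, put
\[
 h(a):=\sum_ja_je_j,\qquad t_i(a):=\lambda_ih(a).
\]
Then $t_i$ does not depend on $a_i$. Its range $G_i$ is an interval of length at least $2$. For uniform $a$, the law of $t_i(a)$ is equivalent to Lebesgue measure on $G_i$.

\paragraph{Normalization.}
For $\beta\in\R^M$ write $f_i^{\beta,\delta}(\tau):=\ip{\beta}{u_i(\lambda_ic+\delta\tau)}$, and let
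\[
 K_\delta:=\Bigl\{\beta:\ \sum_i\bigl|\{\tau\in G_i:|f_i^{\beta,\delta}(\tau)|>1\}\bigr|\le1\Bigr\}.
\]
This set contains a neighborhood of zero, and it is closed by Fatou's lemma. It is also bounded. Otherwise a limit direction $\beta\ne0$ would satisfy $\sum_i|\{\tau\in G_i:f_i^{\beta,\delta}(\tau)\ne0\}|\le1$, again by Fatou's lemma. Then every $\ip{\beta}{u_i}$ would vanish on a set of positive measure, contrary to the hypothesis.

Choose $\beta_1^\delta,\ldots,\beta_M^\delta\in K_\delta$ maximizing the absolute value of their determinant. By Cramer's rule, every member of $K_\delta$ has coordinates in $[-1,1]$ in this basis.

\paragraph{Normalized functions are essentially bounded.}
Take any sequence $\delta\to0$ and any $\beta^\delta\in K_\delta$, and abbreviate $f_i:=f_i^{\beta^\delta,\delta}$. The spanning condition gives constants $\alpha_{ij}$ such that $v_i=\sum_{j\ne i}\alpha_{ij}v_j$ for all $v\in U(c)$ and all $i$. The vector $(f_i(t_i(a)))_i$ lies in $U(c+\delta h(a))$. By \eqref{eq:subspace}, outside a set of $a$ of measure $o(1)$,
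\begin{equation}\label{eq:approx}
 \Bigl|f_i(t_i(a))-\sum_{j\ne i}\alpha_{ij}f_j(t_j(a))\Bigr|\le o(1)\cdot\max_j|f_j(t_j(a))|\qquad\text{for all }i.
\end{equation}

Fix $i$ and all coordinates of $a$ except $a_i$. As $a_i$ runs through $[-1,1]$, the point $t_i$ stays fixed and every other $t_j$ moves at speed at least one. By the definition of $K_\delta$, we have $|f_j(t_j(a))|\le1$ for all $j\ne i$ on a set of $a_i$ of measure at least $1$. Unless the fixed coordinates lie in a set of measure $o(1)$, one of these values of $a_i$ also satisfies \eqref{eq:approx}. Hence $|f_i|\le C_1$ outside a subset of $G_i$ of measure $o(1)$, where $C_1:=1+2\max_i\sum_{j\ne i}|\alpha_{ij}|$.

\paragraph{They converge to polynomials.}
Truncate each $f_i$ to $[-C_1,C_1]$. This changes it only on a set of measure $o(1)$, and the left side of \eqref{eq:approx} now tends to zero in $L^1(da)$. Pass to a subsequence along which each $f_i$ has a weak-$*$ limit $P_i\in L^\infty(G_i)$.

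Average the expression in \eqref{eq:approx} over $a_i$. The first term is unchanged. Every other term becomes an average of $f_j$ over an interval, and these averages converge pointwise and boundedly. So $f_i\circ t_i$ converges in $L^1(da)$, and therefore $f_i\to P_i$ in measure on $G_i$. In the limit,
\[
 P_i(t_i(a))=\sum_{j\ne i}\alpha_{ij}P_j(t_j(a))\qquad\text{for a.e. }a.
\]
Apply $\prod_{j\ne i}\partial_{a_j}$ in the sense of distributions. The right side vanishes, because $t_j$ does not depend on $a_j$. The left side is a nonzero multiple of $P_i^{(r-1)}\circ t_i$. So $P_i$ agrees a.e.\ on $G_i$ with a polynomial. By \eqref{eq:subspace}, these polynomials satisfy \eqref{eq:solution} for a.e.\ $h$ in the range of $h(\cdot)$. That range has nonempty interior, so \eqref{eq:solution} holds for all $h$.

\paragraph{The limits are independent.}
Apply the above to $\beta_1^\delta,\ldots,\beta_M^\delta$ along a common subsequence. Suppose that a combination of the $M$ limits, with coefficients $b_l$ normalized so that $\max_l|b_l|=2$, is zero. Then the functions associated with $\sum_lb_l\beta_l^\delta$ tend to zero in measure, so this vector lies in $K_\delta$ for small $\delta$. Its coordinates are not all in $[-1,1]$, a contradiction.
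\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

\begin{proof}
Let $L:=\binom{D+m}{m}$ bound the number of monomials. The logarithm of the absolute value of a nonzero term $p_\alpha\tau^\alpha$ is $\log|p_\alpha|-\Lambda\ip{\alpha}{\xi}$. Two distinct exponents differ by at least one in some coordinate. Conditioning on the other coordinates of $\xi$, we see that two given terms are within a factor $L$ of each other in absolute value with probability at most $2(\log L)/\Lambda$.

Except with probability $L^2(\log L)/\Lambda$, the largest term therefore exceeds all the others combined. Which term this is depends only on $\xi$. For such $\xi$, we have $\sign P(\tau)=\pm\prod_{j\in S}\sigma_j$ with a fixed sign and a fixed set $S$. By \eqref{eq:gamma}, this differs from $g(\sigma)$ with probability at least $(1-\gamma)/2$. Hence $\beta_\Lambda(D)\ge(1-\gamma)/2-L^2(\log L)/\Lambda$.
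\end{proof}

\end{document}
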